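\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Nmc}{N_{\mathrm{MC}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\av}[1]{\langle#1\rangle}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Softmax}{Softmax}

\title{Token Sampling and Sharp Complexity Bounds\\ for Task Capture by Infinite Transformers}
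\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davidovich and Ringel showed that a combinatorial task captured by a lazy infinite-width transformer has heuristic complexity $O(T^{3+\epsilon})$ in the context length $T$, or $O(T^{2+\epsilon})$ under a finite-width convergence assumption. We evaluate the NNGP and NTK predictors at a cost independent of $T$. Without any convergence assumption, a captured task can therefore be solved in polylogarithmic time from $O(\log T)$ random tokens, or $O(\log^2T)$ for the ReLU NTK. Both token counts are optimal. We also prove that lazy transformers fail to capture induction, shortest path and minimum cut. In the rich regime, with a fixed number of heads and regularized training, we lower the conditional bound to $O(T^{1+\epsilon})$ and show that the exponent $1$ is optimal.
\end{abstract}

\section{Introduction}

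When a transformer trained on short instances of a problem goes on to solve long ones, how much computation can it be doing? Davidovich and Ringel \cite{DR} made this question precise. They call a task \emph{captured} if $O(\log T)$ additional examples restore the accuracy of the model at size $T$. Their main theorem evaluates the kernel predictor of an infinite-width transformer in $O(P\Nmc T^3)$ operations, for $P$ examples and $\Nmc$ Monte Carlo (MC) draws. Captured tasks thus have heuristic complexity $O(T^{3+\epsilon})$. Assuming fast convergence in the width, they lower this to $O(T^{2+\epsilon})$ in both the lazy and the rich regime. These bounds allow shortest path and minimum cut, which were not captured in their experiments, and they ask for a refinement.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
\textbf{Regime}&\textbf{Time in \cite{DR}}&\textbf{Time here}&\textbf{Tokens read}\\
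\midrule
NNGP; NTK with smooth activation&$O(T^{3+\epsilon})$, $O(T^{2+\epsilon})^*$&$O(\log^{11}T)$&$\Theta(\log T)$\\
NTK with ReLU&$O(T^{3+\epsilon})$, $O(T^{2+\epsilon})^*$&$O(\log^{21}T)$&$\Theta(\log^2T)$\\
Rich, as in Sec.~\ref{sec:rich}&$O(T^{2+\epsilon})^*$&$O(T^{1+\epsilon})^*$&$\Theta(T)$\\
\bottomrule
\end{tabular}
\caption{Heuristic complexity of captured tasks with bounded labels and fixed token dimension. A star marks a bound that assumes finite-width convergence. In the last column, the upper bound holds for every captured task and the lower bound for an explicit one.}
\label{tab:main}
\end{table}

We determine the correct exponent of $T$ (Table~\ref{tab:main}). The starting observation is that a long input and a short random subsequence of it are close in the feature space of the kernel, and a predictor fitted to few examples cannot separate points that are so close. Our contributions are the following.
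\begin{itemize}[leftmargin=4mm]
\item \textbf{Length-independent Kernel Evaluation:} At any fixed depth, the kernel predictor can be estimated with cost and error independent of $T$ (Theorem~\ref{thm:main}). Captured tasks have polylogarithmic heuristic complexity (Corollary~\ref{cor:epths}). Causal masks and skip connections, which the analysis in \cite{DR} omits, are allowed.
\item \textbf{Matching Lower Bounds:} The number of tokens read is optimal up to a constant factor, for each of the kernels (Theorem~\ref{thm:sharp}).
\item \textbf{Non-capture and Sparsity:} Lazy transformers do not capture the induction, shortest path or minimum cut tasks of \cite{DR} (Sec.~\ref{sec:lower}). We also prove a form of the spectral sparsity conjectured there (Corollary~\ref{cor:spectrum}).
\item \textbf{The Rich Regime:} With a fixed number of heads and regularized training, the conditional exponent drops from $2$ to $1$ and no further (Sec.~\ref{sec:rich}). Feature learning therefore changes the inference complexity of capturable tasks, which the equal bounds in \cite{DR} had suggested it does not.
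\end{itemize}

\section{Related Work}

\textbf{Infinite-width Attention.} The kernels are due to Hron et al.\ \cite{Hron}. The capture framework, the cubic-cost MC step that we use as a subroutine, and the best earlier complexity bounds that we know are from \cite{DR}. Learning with related kernels is studied in \cite{Fu,Lavie}. Bietti and Mairal \cite{BM} analyzed NTKs through explicit feature maps and identified the H\"older exponent $1/2$ for ReLU. Our MC analysis borrows the idea of coupling layers through matrix square roots from Basteri and Trevisan \cite{BT}.

\textbf{Sampling Tokens.} For finite networks, Bohbot et al.\ \cite{Bohbot} and Boursier and Boyer \cite{BB} bound the distance between attention on $n$ sampled tokens and its population limit. Alokhina and Li \cite{AL} treat deep transformers, with a rate governed by the intrinsic dimension of the data. Izzo et al.\ \cite{Izzo} simulate long inputs by short ones. We use the same basic idea. In our setting the features are infinite-dimensional and the scores are unbounded, so the estimate must be dimension-free. It must also cover the gradient features of the NTK.

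\textbf{Attention Dilution.} Hahn \cite{Hahn} showed that one token has influence $O(1/T)$ on a fixed soft-attention network; see \cite{Horbatko,Qiao} for causal versions. Proposition~\ref{prop:sens} is the analogue in kernel feature space, where it also covers predictors retrained at each length. Scores of size $\log T$ are a known remedy \cite{CC}, and we use them in Proposition~\ref{prop:needle}.

\textbf{Fast Attention.} Attention can be approximated in almost linear time when the dimension and entries are small \cite{AS}. Otherwise it needs essentially quadratic time under the strong exponential time hypothesis, even at constant error \cite{Haverbeck}. The networks of Sec.~\ref{sec:rich} can have dimension and scores beyond this threshold, and we exploit the structure that the training budget imposes on their weights. Sampling within clusters of keys, which we use there, appears in \cite{SubGen}.

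\section{Problem Formulation and Main Definitions}

\subsection{Combinatorial Task}

An instance of size $T$ is a sequence $X=(x_1,\dots,x_T)$ of tokens in $\bR^d$, drawn from a law $\mu_T$. Any positional encoding is part of the token. A task assigns a label $g(X)\in\bR^q$, with $q$ fixed, and has an accuracy margin $\Delta>0$ in the Euclidean norm. This covers numerical and one-hot labels. Predictions are read at the last token.

\subsection{Transformer Setting}
\label{sec:setting}

We study the kernel recursion of \cite{DR,Hron}. Fix finitely many inputs, possibly of different lengths. A \emph{site} is a position in one of them. Site $a$ sees a set $V(a)$ of sites in its own input: all of them in the unmasked model, and those up to and including $a$ in the causal model.

The NNGP kernel $\Sigma$ and the NTK $\Theta$ are matrices indexed by sites, both initialized to $x_a\cdot x_b$. Each of $L$ blocks applies an attention step and then an MLP step. For attention, let $S$ be a centered Gaussian matrix with $\bE S_{ac}S_{be}=\Sigma_{ab}\Sigma_{ce}$. Let row $a$ of $A$ be the softmax of $(S_{ac})_{c\in V(a)}$, extended by zeros. Put
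\[
J^a_{ce}=A_{ac}\mathbf 1_{c=e}-A_{ac}A_{ae},\qquad
\cT(M,M')_{ab}=\sum_{c,e,c',e'}J^a_{ce}J^b_{c'e'}M_{cc'}M'_{ee'}.
\]
With $\odot$ the entrywise product, the attention step is
\begin{equation}\label{eq:att}
\begin{aligned}
\Sigma^+&=\bE\,[A\Sigma A^\top],\\
\Theta^+&=\bE\,[A(2\Sigma+\Theta)A^\top+(2\Sigma+\Theta)\odot\cT(\Sigma,\Sigma)+\Sigma\odot\cT(\Sigma,\Theta)].
\end{aligned}
\end{equation}
For the MLP step, let $\lambda_a=(\Sigma_{aa}+\varepsilon_0)^{-1/2}$, where $\varepsilon_0>0$ is the LayerNorm constant. Let $(U_a)$ be centered Gaussian with covariance $\lambda_a\lambda_b\Sigma_{ab}$. For $\sigma_W>0$ and $\sigma_b\ge0$,
\begin{equation}\label{eq:mlp}
\Sigma^+_{ab}=\sigma_b^2+\sigma_W^2\bE[\phi(U_a)\phi(U_b)],\qquad
\Theta^+_{ab}=\Sigma^+_{ab}+\sigma_W^2\lambda_a\lambda_b\Theta_{ab}\bE[\phi'(U_a)\phi'(U_b)].
\end{equation}
Either step may have a skip connection, which afterwards adds $(\Sigma,\Theta)$ to $(\Sigma^+,\Theta^+)$. We write $K(X,X')$ for the final value of $\Sigma$ or $\Theta$ at the last sites of $X$ and $X'$.

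\begin{assumption}[Standing regularity]\label{as:reg}
Token norms are bounded by a constant and $\phi$ is Lipschitz. When $K$ is the NTK, either $\phi'$ is also Lipschitz (as for GeLU), or $\phi$ is ReLU with $\phi'=\mathbf 1_{(0,\infty)}$.
\end{assumption}

Throughout,
\[
\beta=\tfrac12\ \text{ for the ReLU NTK},\qquad \beta=1\ \text{ in all other cases}.
\]
Constants $C,c>0$ may depend on $L$, $q$, $\phi$, $\sigma_W$, $\sigma_b$, $\varepsilon_0$ and the token bound. They do not depend on $d$ or on the length of any input.

\subsection{Task Capture and EPTHS}

\begin{definition}[Capture, \cite{DR}]
A model \emph{captures} $g$ if each small $\delta>0$ admits $T_0,P_0,C_0$ with the following property. Train once on $P_0$ examples of size at most $T_0$. For any $T\ge T_0$, fine-tune on $C_0\log(T/T_0)$ examples of size at most $T$. The resulting $f_T$ satisfies $\Pr_{X\sim\mu_T}[\norm{f_T(X)-g(X)}<\Delta/3]>1-\delta$.
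\end{definition}

\begin{definition}[EPTHS, \cite{DR}]
A task has an \emph{efficient polynomial-time heuristic scheme} (EPTHS) of complexity $O(t(T))$ if, for each $\delta>0$ and all large $T$, some algorithm of running time $O_\delta(t(T))$ comes within $\Delta/2$ of $g(X)$ with probability greater than $1-\delta$ for $X\sim\mu_T$.
\end{definition}

As in \cite{DR}, algorithms are randomized and are given the trained predictor. Real arithmetic, elementary functions, random draws and the bivariate Gaussian integrals in \eqref{eq:mlp} have unit cost. Tokens are accessed by index. If the input has to be scanned in full, add $O(T)$ to the running time.

\section{Complexity of Captured Tasks}

\subsection{Infinite-width Predictor}

A lazy predictor has the form $f(X)=\sum_{\nu=1}^P\alpha_\nu K(X,X^{(\nu)})$, with $\alpha_\nu\in\bR^q$. Define
\[
\norm{\alpha}_1=\sum_\nu\norm{\alpha_\nu},\qquad
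R^2=\sum_{\nu,\nu'}(\alpha_\nu\cdot\alpha_{\nu'})K(X^{(\nu)},X^{(\nu')}).
\]
Let $\Phi$ be a feature map of $K$, and set $d_K(X,X')=\norm{\Phi(X)-\Phi(X')}$. The kernel is bounded (App.~\ref{app:features}), so Cauchy--Schwarz gives
\begin{equation}\label{eq:rkhs}
\norm{f(X)-f(X')}\le R\,d_K(X,X'),\qquad \norm{f(X)}\le CR,\qquad R\le C\norm{\alpha}_1.
\end{equation}
In the two-step protocol of \cite{DR}, each stage adds to the current predictor an expansion with coefficients $(\mathbf K+\kappa I)^{-1}\mathbf r$. Here $\mathbf K$ is the Gram matrix of that stage's examples, and the rows of $\mathbf r$ are their residuals.

\begin{assumption}[Controlled coefficients]\label{as:coef}
The labels are bounded. Either the ridge $\kappa>0$ is fixed, or $\kappa\ge0$ and the $\norm{\alpha_\nu}$ are bounded independently of $P$ and $T$.
\end{assumption}

\begin{lemma}\label{lem:coef}
Under Assumption~\ref{as:coef}, $R^2+\norm\alpha_1=O(P)$, with a constant that may depend on the first stage.
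\end{lemma}
\begin{proof}
Consider a stage with at most $P$ residuals of norm at most $Y$. If $\kappa>0$, its coefficients satisfy $\norm\alpha_1\le\sqrt P\norm{\mathbf r}_F/\kappa\le PY/\kappa$. In the other case $\norm\alpha_1=O(P)$ by assumption. Also $\tr(\alpha^\top\mathbf K\alpha)\le\tr(\alpha^\top\mathbf r)\le Y\norm\alpha_1$. The first-stage predictor is bounded by \eqref{eq:rkhs}, so the second-stage residuals are bounded. Add the two expansions.
\end{proof}

\subsection{Token Subsampling}

An \emph{$n$-sample} of $X$ is the subsequence $X_I$, where $I$ consists of $T$ and a uniformly random $(n-1)$-subset of $[T-1]$. Tokens keep their original positional encodings. If $n\ge T$, we take $X_I=X$.

\begin{proposition}[Subsampling]\label{prop:sub}
For every input $X$ and every $n\ge1$, an $n$-sample satisfies $\bE\,d_K(X,X_I)^2\le Cn^{-\beta}$. \emph{(Proof in App.~\ref{app:sub}.)}
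\end{proposition}

It is conjectured informally in \cite{DR} that the kernel puts most of its spectral weight on sparse functions. This holds if sparse means depending on few positions.

\begin{corollary}[Spectral sparsity]\label{cor:spectrum}
Let $(\gamma_i,\psi_i)$ be the eigenvalues and orthonormal eigenfunctions of $K$ on $L^2(\mu_T)$. For every $n$ there is a set $I$ of at most $n$ positions such that
\[
\sum_i\gamma_i\,\norm{\psi_i-\bE[\psi_i\mid X_I]}_{L^2(\mu_T)}^2\le Cn^{-\beta}.
\]
\end{corollary}
\begin{proof}
The kernel operator is $FF^*$, where $(Fw)(X)=w\cdot\Phi(X)$. If $\Pi$ is conditional expectation given $X_I$, the sum equals $\norm{(1-\Pi)F}_{\mathrm{HS}}^2=\bE\norm{\Phi(X)-\bE[\Phi(X)\mid X_I]}^2$. This is at most $\bE_X\,d_K(X,X_I)^2$. Average over $I$ and apply Proposition~\ref{prop:sub}.
\end{proof}

\subsection{Kernel Evaluation Complexity}

\begin{proposition}[Short inputs]\label{prop:mc}
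Let $X,X'$ have length at most $n$, and let $\Nmc\ge n$. Then $K(X,X')$ can be estimated in time $O(\Nmc n^3+n^2d)$ with root-mean-square error at most $C(n/\Nmc)^{\beta/2}$. \emph{(Proof in App.~\ref{app:mc}.)}
\end{proposition}

No nondegeneracy of the covariances is needed. Applying this estimator to samples of the test and training inputs gives our main result.

\begin{theorem}[Length-independent kernel evaluation]\label{thm:main}
Let $f$ be an NNGP or NTK predictor on $P$ training inputs of arbitrary lengths, and let $1\le m\le n\le\Nmc$. There is an algorithm that, on any input $X$, reads at most $m$ tokens of $X$, runs in time $O(P(\Nmc n^3+n^2d))$, and returns $\hat f(X)$ with
\[
\bigl(\bE\norm{\hat f(X)-f(X)}^2\bigr)^{1/2}\le
C\Bigl[R\,m^{-\beta/2}+\norm\alpha_1\Bigl(\frac1n+\frac n{\Nmc}\Bigr)^{\beta/2}\Bigr].
\]
In particular, error $\eta$ is achieved with $O((1+R/\eta)^{2/\beta})$ tokens and in time $O(Pd(1+\norm\alpha_1/\eta)^{10/\beta})$, whatever the context length.
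\end{theorem}
\begin{proof}
Draw an $m$-sample $X_I$ of $X$ and an $n$-sample $\tilde X^{(\nu)}$ of each training input. Estimate each $K(X_I,\tilde X^{(\nu)})$ by Proposition~\ref{prop:mc}, and sum the estimates with coefficients $\alpha_\nu$.

By \eqref{eq:rkhs} and Proposition~\ref{prop:sub}, replacing $X$ by $X_I$ costs $CRm^{-\beta/2}$ in root mean square. Replacing $X^{(\nu)}$ by $\tilde X^{(\nu)}$ changes its kernel entry by at most $C\,d_K(X^{(\nu)},\tilde X^{(\nu)})$, which costs $Cn^{-\beta/2}$. The MC step costs $C(n/\Nmc)^{\beta/2}$ per entry. Minkowski's inequality gives the bound. For the last claim, take $\Nmc=n^2$ and use $R\le C\norm\alpha_1$ to arrange $m\le n$.
\end{proof}

\begin{corollary}[Polylogarithmic EPTHS]\label{cor:epths}
Under Assumption~\ref{as:coef}, a task captured by a lazy infinite-width transformer has an EPTHS of complexity $O(d(\log T)^{1+10/\beta})$ that reads $O_\delta((\log T)^{1/\beta})$ tokens.
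\end{corollary}
\begin{proof}
Apply capture with $\delta/2$. Then $P=O_\delta(\log T)$, and so $R^2+\norm\alpha_1=O_\delta(\log T)$ by Lemma~\ref{lem:coef}. Use Theorem~\ref{thm:main} with $\eta=\Delta\sqrt\delta/12$. By Chebyshev's inequality, $\norm{\hat f(X)-f_T(X)}\ge\Delta/6$ has probability at most $\delta/4$. The triangle inequality completes the proof.
\end{proof}

\begin{remark}[Weaker coefficient bounds]\label{rem:weak}
The hypothesis used in \cite{DR} is $\norm{\alpha_\nu}=O(1)$ or $O(\sqrt P)$, with no condition on the labels. Any bound $\norm{\alpha_\nu}=O(P^{k})$ with fixed $k$ makes $R$ and $\norm\alpha_1$ polynomial in $P$. Theorem~\ref{thm:main} then still gives an EPTHS of complexity $d(\log T)^{O(1)}$.
\end{remark}

\subsection{Optimality and Non-captured Tasks}
\label{sec:lower}

\begin{theorem}[Optimal token count]\label{thm:sharp}
Let $\phi$ be ReLU or GeLU, let $\kappa>0$, and take one block without skip connections. For each of the NNGP and the NTK, there is a task on a three-letter alphabet, with labels $\pm1$, that the two-step predictor captures and on which any algorithm with success probability $2/3$ reads $\Omega((\log T)^{1/\beta})$ tokens. \emph{(Proof in App.~\ref{app:sharp}.)}
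\end{theorem}

In this theorem and in Proposition~\ref{prop:needle}, the two stages draw their examples from $\mu_{T_0}$ and $\mu_T$, respectively. Capture holds for all $T\ge T_0$ at once, with probability as close to one as desired over the training data.

For tasks in which a single token matters, the obstruction is much stronger. Put $\Lambda=1$ in the unmasked model and $\Lambda=1+\log T$ in the causal model.

\begin{proposition}[One-token sensitivity]\label{prop:sens}
If $X,X'$ have length $T$ and differ only at one position $a<T$, then $d_K(X,X')\le C\Lambda^LT^{-\beta}$. \emph{(Proof in App.~\ref{app:sub}.)}
\end{proposition}

Call a task \emph{fragile} if there is $p>0$ such that, for infinitely many $T$, two instances $X,X'$ with law $\mu_T$ can be coupled as follows: they differ in at most one position, which is not the last, and $\norm{g(X)-g(X')}\ge\Delta$ with probability at least $p$.

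\begin{corollary}[Non-capture]\label{cor:fragile}
Suppose a kernel predictor comes within $\Delta/3$ of a fragile task with probability greater than $1-p/2$ at one of these sizes. Then $R\ge c\Delta T^\beta\Lambda^{-L}$. This requires $P=\Omega(T^{2\beta}\Lambda^{-2L})$ under Assumption~\ref{as:coef}, and $P=T^{\Omega(1)}$ under the hypothesis of Remark~\ref{rem:weak}. In both cases the task is not captured.
\end{corollary}
\begin{proof}
With positive probability, both predictions are accurate and the labels are at least $\Delta$ apart. For such a pair, $\Delta/3\le\norm{f(X)-f(X')}\le CR\Lambda^LT^{-\beta}$.
\end{proof}

\begin{proposition}[Fragile tasks]\label{prop:tasks}
Suppose distinct labels are at least $\Delta$ apart. The following tasks from \cite{DR} are fragile:
\begin{enumerate}[label=(\roman*),nosep]
\item induction;
\item source-target distance in a random geometric graph on a cube of fixed dimension, whenever a connection ball has at most half the volume of the cube;
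\item source-target minimum cut in such a graph with bounded expected degree.
\end{enumerate}
In (ii) and (iii) we assume that the probability that the source and target are connected does not tend to zero. \emph{(Proof in App.~\ref{app:tasks}.)}
\end{proposition}

If that probability does tend to zero, a constant answer solves the task.

\subsection{Feed-forward Complexity in the Rich Regime}
\label{sec:rich}

We now take the unmasked architecture of \cite{DR} at width $N\ge d$, in the maximal-update scaling \cite{YH,BCP}. The number of heads $H$ is fixed, scores are scaled in proportion to $1/d_k$ with $d_k=N/H$, and LayerNorm has unit gain and zero offset. After dividing hidden vectors by $\sqrt N$, the network starts from $s_a=(x_a,1)$, and each block computes
\begin{equation}\label{eq:finite}
z_a=\frac1{\sqrt H}\sum_{h=1}^H\sum_{c=1}^T
\Softmax_c\bigl(s_a^\top W^\top W_Q^hW_K^{h\top}Ws_c\bigr)W_V^{h\top}Ws_c,\qquad s_a^+=\chi(z_a).
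\end{equation}
Here $\chi(z)=(N^{-1/2}\phi(\mathrm{LN}(\sqrt Nz)),1)$, which is bounded and Lipschitz uniformly in $N$. The matrix $W$ is the embedding in the first block and the preceding MLP matrix in later blocks, with the bias as its last column. The output is $f_\theta(X)=W_{\mathrm{out}}s_T$.

We assume that the initial matrices $\theta_0$ have bounded operator norms, as Gaussian matrices of variance $1/N$ do with probability $1-e^{-\Omega(N)}$. Constants may now depend on this bound and on $H$. A stage starting at $\theta'$ is \emph{regularized} if its final value of
\begin{equation}\label{eq:obj}
\sum_\nu\norm{f_\theta(X^{(\nu)})-y^{(\nu)}}^2+\kappa\norm{\theta-\theta'}^2
\end{equation}
is at most the initial value. Here $\kappa>0$ is fixed and the last norm is the Frobenius norm over all matrices. Gradient flow on \eqref{eq:obj} and global minimization both qualify. For a model linear in $\theta$, minimizing \eqref{eq:obj} is the kernel protocol above.

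\begin{theorem}[Almost linear evaluation]\label{thm:rich}
If $\norm{\theta-\theta_0}^2\le D$ with $D\ge2$, then $f_\theta(X)$ can be computed to accuracy $\eta$, with probability $1-\delta$, in time
\[
T\cdot\mathrm{poly}\bigl(N,1/\eta,\log(2T/\delta)\bigr)\cdot\exp\bigl(O(D^{2/3}\log D)\bigr).
\]
\emph{(Proof in App.~\ref{app:rich}.)}
\end{theorem}

\begin{corollary}[Rich EPTHS]\label{cor:rich}
Suppose the infinite-width limit of \eqref{eq:finite}, with regularized stages, captures a task with bounded labels. Assume, as in \cite{DR}, that the trained width-$N$ network is within $O(P^\gamma/N)$ of the limit for a constant $\gamma$. Then the task has an EPTHS of complexity $O(T^{1+\epsilon})$ for every $\epsilon>0$.
\end{corollary}
\begin{proof}
A polylogarithmic width gives discrepancy at most $\Delta/12$. In each stage, $\kappa\norm{\theta-\theta'}^2$ is at most the initial squared loss. Since $\norm{f_\theta}\le C\norm{W_{\mathrm{out}}}$, this loss is $O(P_0)$ in the first stage and hence $O_\delta(\log T)$ in the second. Apply Theorem~\ref{thm:rich} with $D=O_\delta(\log T)$ and $\eta=\Delta/12$, allotting failure probability $\delta/2$ each to capture and evaluation. The running time is $T^{1+o(1)}$.
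\end{proof}

In the \emph{needle task}, the input is the all-zero string (label $-1$) or, with equal probability, has a single $1$ at a uniform position in $[T-1]$ (label $+1$).

\begin{proposition}[Separation of the regimes]\label{prop:needle}
Let $\phi$ be ReLU or GeLU and $L=1$. Global minimization of \eqref{eq:obj} captures the needle task at every even width $N$, with constants independent of $N$, and so does any pointwise limit of these predictors. The task is fragile, and any algorithm with success probability $2/3$ on it reads $\Omega(T)$ tokens. \emph{(Proof in App.~\ref{app:sharp}.)}
\end{proposition}

\section{Discussion}

In the lazy regime, a logarithmic sample budget permits only statistics that can be estimated from a polylogarithmic sample of the context. This accounts for the failure of lazy models on shortest path and minimum cut. It also excludes induction, which the finite networks in \cite{DR} do capture empirically. The kernels studied here cannot explain that success. Proposition~\ref{prop:needle} gives a mechanism that may: trained attention needs scores of size $\log T$, and $O(\log T)$ examples pay for them in \eqref{eq:obj}.

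Some questions remain open. The token counts are optimal, but we have not optimized the powers of $\log T$ in the running time or the dependence of the constants on depth. Our rich-regime bound keeps the convergence assumption of \cite{DR} and adds the hypotheses of Sec.~\ref{sec:rich}. It does not cover rich limits in which the number of heads also diverges. Whether rich transformers can capture the two graph tasks is also open.

\appendix

\section{Features of the Infinite Transformer}
\label{app:features}

\subsection{Setup}

A \emph{configuration} assigns to each site $a$ two vectors $\xi_a,\tau_a$, in two Hilbert spaces. It is \emph{bounded} if their norms are at most $C$. It is \emph{exact} if their Gram matrices are the kernels $\Sigma,\Theta$ at the step under consideration. Initially $\xi_a=\tau_a=x_a$. For the NNGP, ignore $\tau$ throughout.

There are finitely many sites, so at each step we may restrict to finite-dimensional spans. Let $G$ and $\mathbf g$ be a matrix and a vector with independent standard Gaussian entries. The scores $S_{ac}=\xi_a^\top G\xi_c$ have the covariance required in \eqref{eq:att}. Write
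\[
\av F_a=\sum_cA_{ac}F_c,\qquad
\cov_a(F,F')=\av{F\otimes F'}_a-\av F_a\otimes\av{F'}_a=\sum_{c,e}J^a_{ce}F_c\otimes F'_e.
\]
Define the attention step, with values in $L^2$ of the law of $G$, by
\begin{equation}\label{eq:fatt}
\begin{aligned}
\xi_a^+&=\av\xi_a,\\
\tau_a^+&=\sqrt2\av\xi_a\oplus\av\tau_a\oplus\bigl[(\sqrt2\xi_a\oplus\tau_a)\otimes\cov_a(\xi,\xi)\bigr]\oplus\bigl[\xi_a\otimes\cov_a(\xi,\tau)\bigr].
\end{aligned}
\end{equation}
With $\lambda_a=(\norm{\xi_a}^2+\varepsilon_0)^{-1/2}$ and $u_a=\lambda_a\xi_a$, define the MLP step, with values in $L^2$ of the law of $\mathbf g$, by
\begin{equation}\label{eq:fmlp}
\xi_a^+=\sigma_b\oplus\sigma_W\phi(\mathbf g\cdot u_a),\qquad
\tau_a^+=\xi_a^+\oplus\sigma_W\lambda_a\phi'(\mathbf g\cdot u_a)\tau_a.
\end{equation}
A skip connection appends the old $\xi_a$ and $\tau_a$ as direct summands. Taking inner products in \eqref{eq:fatt} and \eqref{eq:fmlp} gives \eqref{eq:att} and \eqref{eq:mlp}, so both steps preserve exactness. They also preserve boundedness. For \eqref{eq:fatt} this holds for every value of $G$, since each $\av\cdot_a$ is a convex combination.

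\subsection{Softmax Averages}

We repeatedly use the identity, for vectors $Y,\hat Y$ and positive numbers $Z,\hat Z$,
\begin{equation}\label{eq:ratio}
\frac{\hat Y}{\hat Z}-\frac YZ=\frac{\hat Y-Y}Z-\frac{\hat Y}{\hat Z}\,\frac{\hat Z-Z}Z.
\end{equation}

\begin{lemma}\label{lem:softmax}
Let $(S_c,\hat S_c)_{c\in V}$ be jointly Gaussian and centered, with variances at most $\sigma^2$. Let $F_c,\hat F_c$ be deterministic vectors of norm at most $B$. For $W\subseteq V$, write $\av F_{S,W}=\sum_{c\in W}e^{S_c}F_c/\sum_{c\in W}e^{S_c}$. The following hold with $C=C(\sigma,B)$.
\begin{enumerate}[label=(\roman*)]
\item The softmax weights of $S$ on $V$ satisfy $\norm{A_c}_{L^p}\le e^{2p\sigma^2}/|V|$ for $p\ge1$.
\item $\norm{\av F_{S,V}-\av{\hat F}_{\hat S,V}}_{L^2}\le C\avg_{c\in V}\bigl(\norm{F_c-\hat F_c}+\norm{S_c-\hat S_c}_{L^2}\bigr)$.
\item Let $W$ be a uniform $n$-subset of $V$ containing a fixed set $W_0$ with $|W_0|\le2$, independent of $S$. Then $\bE_W\norm{\av F_{S,W}-\av F_{S,V}}_{L^2}^2\le C/n$.
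\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Jensen's inequality, $|V|A_c\le\exp(S_c-\avg_eS_e)$. The exponent is a centered Gaussian of variance at most $4\sigma^2$.

(ii) By (i), replacing $\hat F$ by $F$ costs at most $C\avg_c\norm{F_c-\hat F_c}$. Let $A^t$ be the softmax of $S^t=(1-t)S+t\hat S$, whose variances are at most $\sigma^2$. Then
\[
\frac d{dt}\av F_{S^t,V}=\sum_cA_c^t(\hat S_c-S_c)(F_c-\av F_{S^t,V}).
\]
Its $L^2$ norm is at most $2B\sum_c\norm{A_c^t}_{L^4}\norm{\hat S_c-S_c}_{L^4}$. Apply (i) and the Gaussian identity $\norm\cdot_{L^4}=3^{1/4}\norm\cdot_{L^2}$, and integrate over $t$.

(iii) We may assume $n\ge4$. For any bounded family $(h_c)$ in a Hilbert space,
\begin{equation}\label{eq:mean}
\bE_W\norm{\avg\nolimits_Wh-\avg\nolimits_Vh}^2\le C/n.
\end{equation}
Indeed, deleting $W_0$ changes each average by $O(1/n)$. What remains is a sample mean without replacement, whose variance is at most $\max_c\norm{h_c}^2/(n-2)$.

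Put $w_c=|V|A_c$. By \eqref{eq:ratio}, for every value of $S$,
\[
\norm{\av F_{S,W}-\av F_{S,V}}\le\norm{\avg\nolimits_WwF-\avg\nolimits_VwF}+B\,\lvert\avg\nolimits_Ww-\avg\nolimits_Vw\rvert.
\]
By (i), $(w_cF_c)$ and $(w_c)$ are bounded families in $L^2$. Apply \eqref{eq:mean} to each.
\end{proof}

\subsection{Propagating Errors Through a Block}

The derivative feature of ReLU is unstable where the preactivation is small. The next lemma shows that its coefficient is small there too.

\begin{lemma}\label{lem:dom}
For ReLU, an exact configuration satisfies $\norm{\tau_a}\le C\norm{\xi_a}$ after every attention step.
\end{lemma}
\begin{proof}
\emph{First block.} Here $\tau=\xi$. Put $r=\norm{\xi_a}$ and $Q=\cov_a(\xi,\xi)$. By \eqref{eq:fatt}, it suffices to show $r^2\bE\norm Q_F^2\le C\bE\norm{\av\xi_a}^2$ for $r>0$. We can write $S_{ac}=r\,\mathbf g\cdot\xi_c$. Gaussian integration by parts gives $\bE[\av\xi_a\mathbf g^\top]=r\bE Q$. The coordinates of $\mathbf g$ are orthonormal in $L^2$, so Bessel's inequality gives
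\[
r^2\norm{\bE Q}_F^2\le\bE\norm{\av\xi_a}^2.
\]
Next, $Q=\sum_{c,e}A_{ac}A_{ae}D_{ce}$ with $D_{ce}=\frac12(\xi_c-\xi_e)(\xi_c-\xi_e)^\top$. These matrices have nonnegative Frobenius inner products. Let $v=|V(a)|$. By Lemma~\ref{lem:softmax}(i) and H\"older's inequality, any product of four weights has mean at most $Cv^{-4}$. By Jensen's inequality, $\bE\log A_{ac}\ge-\log\sum_e\bE e^{S_{ae}}\ge-\log(Cv)$, and hence $\bE[A_{ac}A_{ae}]\ge(Cv)^{-2}$. Comparing the two expansions term by term gives $\bE\norm Q_F^2\le C\norm{\bE Q}_F^2$, as needed.

\emph{Later blocks.} Suppose the claim holds before an MLP step. By boundedness, $\norm{u_a}$ and $\norm{\xi_a}$ are comparable. Thus $\norm{\xi_a^+}$ is comparable to $\sigma_b+\norm{\xi_a}$, and $\norm{\tau_a^+}\le C\norm{\xi_a^+}$. Let $\mathbf e=1\oplus1$, where the second entry is the constant function, extended by zero on any skip summand. Then
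\[
\mathbf e\cdot\xi_a^+=\sigma_b+\sigma_W\norm{u_a}/\sqrt{2\pi}\ge c\norm{\xi_a^+}.
\]
Rename $\xi^+,\tau^+$ as $\xi,\tau$. In the next attention step, for every $G$, we have $\av{\norm\xi}_a\le C\,\mathbf e\cdot\av\xi_a\le C\norm{\av\xi_a}$. Each of $\av\tau_a$, $\cov_a(\xi,\xi)$ and $\cov_a(\xi,\tau)$ has norm at most $C\av{\norm\xi}_a$. The skip summands already satisfy the bound. The claim follows from \eqref{eq:fatt}.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Take two bounded configurations on the same sites and in the same spaces, and update them with the same $G$ or $\mathbf g$. Put $e_a=\norm{\xi_a-\hat\xi_a}$, $t_a=\norm{\tau_a-\hat\tau_a}$ and $(\mathsf Me)_a=e_a+\avg_{c\in V(a)}e_c$.
\begin{enumerate}[label=(\roman*),nosep]
\item After an attention step, $e^+\le C\mathsf Me$ and $t^+\le C\mathsf M(e+t)$.
\item After an MLP step, if $(\xi,\tau)$ is exact, $e^+\le Ce$ and $t^+\le C(t+e^\beta)$.
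\end{enumerate}
\end{lemma}
\begin{proof}
(i) We have $\norm{S_{ac}-\hat S_{ac}}_{L^2}=\norm{\xi_a\otimes\xi_c-\hat\xi_a\otimes\hat\xi_c}\le C(e_a+e_c)$. For each $G$, \eqref{eq:fatt} is a polynomial in $\xi_a$, $\tau_a$ and the four averages
\begin{equation}\label{eq:four}
\av\xi_a,\qquad\av\tau_a,\qquad\av{\xi\otimes\xi}_a,\qquad\av{\xi\otimes\tau}_a.
\end{equation}
These arguments are bounded, so the polynomial is $C$-Lipschitz in them. Apply Lemma~\ref{lem:softmax}(ii) to each average.

(ii) The maps $\xi\mapsto\lambda$ and $\xi\mapsto u$ are bounded and Lipschitz, and $\norm{\mathbf g\cdot(u-\hat u)}_{L^2}=\norm{u-\hat u}$. This proves the bound on $e^+$. Since $\phi'$ is bounded,
\[
t_a^+\le C(e_a+t_a)+C\norm{\tau_a}\,\norm{\phi'(\mathbf g\cdot u_a)-\phi'(\mathbf g\cdot\hat u_a)}_{L^2}.
\]
If $\phi'$ is Lipschitz, the last term is at most $Ce_a$.

For ReLU, the last term vanishes when $\xi_a=0$, by Lemma~\ref{lem:dom}. Otherwise the square of its $L^2$ factor is $\vartheta/\pi$, where $\vartheta$ is the angle between $\xi_a$ and $\hat\xi_a$, or $1/2$ if $\hat\xi_a=0$. This is at most $e_a/\norm{\xi_a}$, because $e_a\ge\norm{\xi_a}\sin\vartheta$ for acute angles and $e_a\ge\norm{\xi_a}$ in the other cases. By Lemma~\ref{lem:dom}, the last term is at most $C\sqrt{e_a}$. Finally, $e_a\le Ce_a^\beta$ by boundedness.
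\end{proof}

The error $t$ never feeds back into $e$. The square root for ReLU is therefore taken once and does not compound with depth.

\section{Kernel Evaluation}

\subsection{Sampling and Changing Tokens}
\label{app:sub}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Assume $n<T$, and list $I$ as $i_1,\dots,i_n$ with $i_n=T$. In the causal model use increasing order. In the unmasked model put $i_1,\dots,i_{n-1}$ in uniformly random order, which does not affect the kernel at the last site. Fix one exact configuration for the finite family consisting of $X$ and all such lists.

Let $\hat V(j)\subseteq[n]$ be the set seen by site $j$ of the sample, and let $n_j=|\hat V(j)|$, which is $n$ or $j$. Let $e_j,t_j$ be the distances between the features of this site and those of site $i_j$ of $X$. We show that after every step
\begin{equation}\label{eq:ind}
(\bE e_j^2)^{1/2}\le Cn_j^{-1/2},\qquad(\bE t_j^2)^{1/2}\le Cn_j^{-\beta/2}.
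\end{equation}
Initially both distances are zero. An MLP step preserves \eqref{eq:ind} by Lemma~\ref{lem:stab}(ii), since $\bE e_j^{2\beta}\le(\bE e_j^2)^\beta$.

For an attention step, form an intermediate configuration on $[n]$. Give site $j$ the incoming features of site $i_j$ of $X$, and let it see $\hat V(j)$. By Lemma~\ref{lem:stab}(i), its update is within $C\mathsf Me$ and $C\mathsf M(e+t)$ of the update of the sample.

We next compare the intermediate update at $j$ with the update of $X$ at $i_j$. Condition on $i_j=a$. Then $W=\{i_k:k\in\hat V(j)\}$ is a uniform $n_j$-subset of $V(a)$ containing $\{a\}$ in the causal model, or $\{a,T\}$ in the unmasked model. The two updates use the same incoming features, which do not depend on $I$. They differ only in whether the averages \eqref{eq:four} run over $W$ or over $V(a)$. By Lemma~\ref{lem:softmax}(iii), their root-mean-square distance is at most $Cn_j^{-1/2}$.

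In both models, $\avg_{k\in\hat V(j)}n_k^{-\gamma}\le2n_j^{-\gamma}$ for $0<\gamma\le1/2$. Minkowski's inequality now gives \eqref{eq:ind} after the attention step. Take $j=n$ after $L$ blocks.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sens}]
Match the sites of $X$ and $X'$ by position, and put $n_j=|V(j)|$. We claim that after $\ell$ blocks
\[
e_j\le C(\mathbf 1_{j=a}+\Lambda^\ell n_j^{-1}),\qquad t_j\le C(\mathbf 1_{j=a}+\Lambda^\ell n_j^{-\beta}).
\]
This holds for $\ell=0$. We have $\avg_{k\in V(j)}\mathbf 1_{k=a}\le1/n_j$, and $\avg_{k\in V(j)}n_k^{-\gamma}\le2\Lambda n_j^{-\gamma}$ for $\gamma\in\{\frac12,1\}$. By Lemma~\ref{lem:stab}(i), attention therefore raises $\ell$ by at most one. The MLP step preserves the bounds by Lemma~\ref{lem:stab}(ii) and $(x+y)^\beta\le x^\beta+y^\beta$. Take $j=T$.
\end{proof}

\subsection{Monte Carlo on Short Inputs}
\label{app:mc}

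\begin{lemma}\label{lem:gram}
Let $M$ be a random positive semidefinite $k\times k$ matrix with diagonal at most $B$ and mean $\Gamma$. Let $\hat\Gamma$ be the average of $\Nmc$ independent copies. Given vectors $(v_a)$ with Gram matrix $\Gamma$, there are random vectors $(\hat v_a)$ in their span, with Gram matrix $\hat\Gamma$, such that $\bE\norm{\hat v_a-v_a}^2\le Bk/\Nmc$ for every $a$.
\end{lemma}
\begin{proof}
Almost surely $\ker\Gamma\subseteq\ker M$, so we work on the range of $\Gamma$ and take inverses there. Up to an isometry, $v_a=\Gamma^{1/2}\mathbf e_a$, where $\mathbf e_a$ is a coordinate vector. Put $Q=\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}$ and $\hat v_a=Q^{1/2}v_a$. These vectors have Gram matrix $\hat\Gamma$. Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$,
\[
\norm{\hat v_a-v_a}\le\norm{(Q-1)v_a}=\norm{\Gamma^{-1/2}(\hat\Gamma-\Gamma)\mathbf e_a}.
\]
By independence, the mean square of the right side is at most
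\[
\frac{\bE[\mathbf e_a^\top M\Gamma^{-1}M\mathbf e_a]}{\Nmc}\le\frac{\bE[M_{aa}\tr(\Gamma^{-1}M)]}{\Nmc}\le\frac{Bk}{\Nmc}.
\]
The first inequality bounds the operator norm of $M^{1/2}\Gamma^{-1}M^{1/2}$ by its trace.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mc}]
\emph{Algorithm.} Maintain estimates $\hat\Sigma,\hat\Theta$ on the $k\le2n$ sites of $X$ and $X'$. Initialize them exactly, in time $O(n^2d)$. At an MLP step, apply \eqref{eq:mlp}. At an attention step, factor $\hat\Sigma=FF^\top$ by pivoted Cholesky decomposition and draw $\Nmc$ independent score matrices $FGF^\top$. Average the corresponding integrands of \eqref{eq:att}, including any skip terms. Each integrand costs $O(n^3)$, by the following identity from \cite{DR}, which is obtained by expanding $J^a$ and $J^b$:
\begin{align*}
\cT(M,M')={}&A(M\odot M')A^\top-A\bigl((MA^\top)\odot(M'A^\top)\bigr)\\
&-\bigl((AM)\odot(AM')\bigr)A^\top+(AMA^\top)\odot(AM'A^\top).
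\end{align*}
The integrands are the Gram matrices of \eqref{eq:fatt} at a fixed $G$. Hence the estimates are always positive semidefinite, with diagonals at most $C$.

\emph{Error.} We construct inductively an exact configuration and, in the same spaces, one with Gram matrices $\hat\Sigma,\hat\Theta$, such that
\[
\max_a\bE e_a^2\le Cn/\Nmc,\qquad\max_a\bE t_a^2\le C(n/\Nmc)^\beta.
\]
At an MLP step, apply \eqref{eq:fmlp} to both and use Lemma~\ref{lem:stab}(ii). At an attention step, apply \eqref{eq:fatt} to both, which preserves the bounds by Lemma~\ref{lem:stab}(i). Conditionally on the earlier draws, the Gram matrices of the second configuration are now the means of the sampled integrands. Apply Lemma~\ref{lem:gram} separately to its two families of vectors. This produces a configuration for the new estimates, at an additional mean-square distance of at most $Cn/\Nmc$ per site.

After $L$ blocks, the true and estimated kernel entries are inner products of bounded vectors at the two last sites. The error bound follows from Cauchy--Schwarz.
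\end{proof}

\section{Almost Linear Evaluation in the Rich Regime}
\label{app:rich}

\begin{proof}[Proof of Theorem~\ref{thm:rich}]
Every weight matrix has operator norm at most $C\sqrt D$. Let $j=\lceil D^{2/3}\rceil$. Split off the top $j$ singular values of its displacement from initialization. This writes it as a matrix of rank at most $j$ plus a remainder of operator norm at most $C+\sqrt{D/j}\le CD^{1/6}$.

Fix a head, and put $M=W^\top W_QW_K^\top W$. Let $M_2$ be the product of the four remainders and $M_1=M-M_2$. Replacing one factor at a time shows that
\[
\operatorname{rank}M_1\le4j,\qquad\norm{M_1}\le CD^2,\qquad\norm{M_2}\le CD^{2/3}.
\]
Project the states $s_c$ onto the row space of $M_1$, and group them by a grid of cubes of diameter $D^{-2}$. The states are bounded, so the number of nonempty groups is at most
\[
n_{\mathrm g}=(CD^2\sqrt j)^{4j}=\exp(O(D^{2/3}\log D)).
\]
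For any query $s_a$, the scores $S_c=s_a^\top Ms_c$ within a group differ by at most $\omega=CD^{2/3}$.

From each group $\cC$, draw $m$ independent uniform members and give each the weight $|\cC|/m$. Use the same draws for all queries. Fix a query, and let $\hat Y$ be the resulting unbiased estimate of $Y=\sum_ce^{S_c}s_c$. The last coordinates of $Y$ and $\hat Y$ are the softmax denominator $Z$ and its estimate $\hat Z$.

Put $Z_\cC=\sum_{c\in\cC}e^{S_c}$. A summand drawn from $\cC$ has norm at most $Ce^\omega Z_\cC/m$. The squares of these bounds add up to at most $Ce^{2\omega}Z^2/m$, so $\bE\norm{\hat Y-Y}\le Ce^\omega Z/\sqrt m$. Apply McDiarmid's inequality to $\norm{\hat Y-Y}$, and then \eqref{eq:ratio}, noting that $\hat Y/\hat Z$ is a convex combination of bounded states. Except with probability $\delta/(LHT)$,
\[
\norm{\hat Y/\hat Z-Y/Z}\le Ce^\omega\sqrt{\log(2T/\delta)/m}.
\]

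Run \eqref{eq:finite} with these estimates, drawing fresh samples for each head and block. The computed states are values of $\chi$, so they stay bounded. On bounded states, an exact block is $D^{O(1)}$-Lipschitz in the norm $\max_a\norm{s_a}$. Indeed, $\norm M\le CD^2$, $\norm{W_V^\top W}\le CD$, and softmax is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. By a union bound, with probability $1-\delta$ the output error is at most $D^{O(L)}e^\omega\sqrt{\log(2T/\delta)/m}$.

It thus suffices to take $m=\lceil D^{O(L)}e^{2\omega}\eta^{-2}\log(2T/\delta)\rceil$. The estimates cost $O(Tn_{\mathrm g}mN)$. The decompositions, linear maps and sorting into groups cost $\mathrm{poly}(N)\,T\log(2T)$.
\end{proof}

\section{Combinatorial Tasks}

\subsection{Captured Tasks}
\label{app:sharp}

Both examples have equally likely labels $\pm1$ and margin $\Delta=2$.

\begin{lemma}\label{lem:two}
Suppose that for all large $T$ the following hold.
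\begin{enumerate}[label=(\alph*),nosep]
\item For every $\theta$, the output $f_\theta(X)$ on the support of $\mu_T$ depends only on the label of $X$.
\item For every $\theta'$, some $\theta^*$ fits both labels exactly and satisfies $\norm{\theta^*-\theta'}^2\le C(1+\norm{\theta'-\theta_0}^2)\log T$.
\end{enumerate}
Then minimizing \eqref{eq:obj} in each stage captures the task, with pointwise error at most $1/2$.
\end{lemma}
\begin{proof}
Fix a large $T_0$. Comparison with $\theta^*$ shows that the first stage ends with objective at most $\kappa C\log T_0$, and hence within squared distance $C\log T_0$ of $\theta_0$. By (b), both stages therefore end with objective at most $C'\log T$, where $T$ is the size used in that stage and $C'$ does not depend on the data.

If each label occurs in at least a third of a stage's $P$ examples, then by (a) the squared error on either label is at most $3C'(\log T)/P$. This is at most $1/4$ once $P\ge12C'\log T$. By Hoeffding's inequality, the balance condition fails with probability at most $2e^{-P/18}$.

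The ratio $\log(T/T_0)/\log T$ is bounded below by a positive constant for $T\ge T_0+1$. For any $C''$, we can therefore choose $P_0$ and $C_0$ so that $P\ge C''\log T$ in the first stage and in every second stage with $T>T_0$. The first stage handles $T=T_0$. The failure probabilities sum to a quantity that tends to zero as $C''\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The task is majority with a gap. For large $T$, put $\rho=(\log T)^{-1/(2\beta)}$. Let $k$ be the least integer that is at least $\rho T$ and has the parity of $T-1$. Given the label $y$, choose $b_1,\dots,b_{T-1}\in\{\pm1\}$ uniformly subject to $\sum_ab_a=yk$. The tokens are $x_a=(1,b_a)$ for $a<T$, and $x_T=0$.

\emph{Capture.} The last site has zero scores, so its attention is uniform. After attention it has $\xi_y=(T-1,yk)/T$, and $\Theta=3\Sigma$ between last sites. The final feature $\Phi_y$ therefore depends only on $y$. The normalized vectors $u_\pm$ have a common norm $r$, which stays in a compact subset of $(0,\infty)$. In particular $\norm{\Phi_+}=\norm{\Phi_-}$. The angle $\vartheta$ between $u_+$ and $u_-$ satisfies $c\rho\le\vartheta\le\pi/2$.

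Let $(h_i)$ be the coefficients of $x\mapsto\phi(rx)$ in the orthonormal Hermite basis. The sum $\sum_{i\ge1}h_i^2$ is the Gaussian variance of this function, which is positive and continuous in $r$. For the NNGP,
\[
\norm{\Phi_+-\Phi_-}^2=2\sigma_W^2\sum_{i\ge1}h_i^2(1-\cos^i\vartheta)\ge c(1-\cos\vartheta)\ge c\rho^2.
\]
The NTK feature contains the NNGP feature as a summand, so the same lower bound holds for it. For ReLU, the other summand in \eqref{eq:fmlp} contributes
\[
3\sigma_W^2r^2\bigl(1-(1-\vartheta/\pi)\cos\vartheta\bigr)\ge3\sigma_W^2r^2\vartheta/\pi\ge c\rho.
\]
In every case $\norm{\Phi_+-\Phi_-}^2\ge c\rho^{2\beta}=c/\log T$.

The vector $\theta^*=2(\Phi_+-\Phi_-)/\norm{\Phi_+-\Phi_-}^2$ satisfies $\theta^*\cdot\Phi_y=y$ and $\norm{\theta^*}^2\le C\log T$. The kernel protocol minimizes \eqref{eq:obj} for $f_\theta=\theta\cdot\Phi$ with $\theta_0=0$, so Lemma~\ref{lem:two} applies.

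\emph{Tokens read.} We use the standard argument for distinguishing two biased coins. By averaging, consider a deterministic adaptive algorithm that reads $m$ distinct positions among the first $M=T-1$. We may assume $m\le M/8$ and $k\le M/4$. Under either label, the signs it sees are draws without replacement.

After any history, the two conditional probabilities of a plus sign lie in $[1/4,3/4]$ and differ by at most $2k/M$. By the chain rule, the Kullback--Leibler divergence between the two transcript laws is at most $Cm\rho^2$. Success probability $2/3$ requires total variation distance at least $1/3$. Pinsker's inequality gives $m\ge c\rho^{-2}=c(\log T)^{1/\beta}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:needle}]
The objective is continuous and coercive, so minimizers exist. The output is invariant under permutations of the first $T-1$ tokens, which gives (a) of Lemma~\ref{lem:two}.

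For (b), let $W$ send the two input states $(0,1)$ and $(1,1)$ to orthonormal vectors $v_0$ and $v_1$. Let $w\in\bR^N$ have half its entries equal to $N^{-1/2}$ and half equal to $-N^{-1/2}$. In the first head, prescribe
\[
W_Q^\top v_0=W_K^\top v_1=\sqrt{\log(T-1)}\,\mathbf e_1,\qquad W_K^\top v_0=0,\qquad W_V^\top v_0=0,\qquad W_V^\top v_1=2\sqrt H\,w.
\]
In the other heads, let $W_V^\top$ vanish on $v_0$ and $v_1$. Each of these maps keeps its value from $\theta'$ on the orthogonal complement of the prescribed vectors.

A needle receives attention weight exactly $1/2$ from the last token in the first head. Thus $z_T=w$ with a needle, and $z_T=0$ without one. For ReLU and GeLU, $\norm{\chi(w)-\chi(0)}\ge c$ uniformly in $N$. Using the constant coordinate, a readout of norm at most $C$ sends these two states to $\pm1$. Every matrix has changed by a matrix of rank at most two, whose operator norm is at most $C(\sqrt{\log T}+\norm{\theta'-\theta_0})$. This proves (b), uniformly in $N$. The error bound $1/2<\Delta/3$ passes to pointwise limits.

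Pairing the zero string with a random needle string, in random order, shows that the task is fragile. An algorithm reading $m$ tokens finds a needle, if there is one, with probability at most $m/(T-1)$. Its success probability is therefore at most $1/2+m/(2(T-1))$.
\end{proof}

\subsection{Fragile Tasks}
\label{app:tasks}

\begin{proof}[Proof of Proposition~\ref{prop:tasks}]
\emph{Induction.} In the task of \cite{DR}, a trigger symbol from an alphabet of size $1024$ occurs once in the first half and again at the end. The label is the symbol following its first occurrence. Given the trigger and its position, the other symbols are independent and take each value with probability at most $2/1024$. Resample the symbol following the first occurrence from its conditional law. This preserves $\mu_T$ and changes the label with probability at least $1-2/1024$.

In the graph tasks, the $T$ vertices are independent uniform points of a cube $\Omega\subset\bR^{d_0}$, joined when they are within distance $r$. The first vertex is the source and the last is the target. We resample the source. Below, $|\cdot|$ denotes volume as a fraction of $\Omega$.

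\emph{Shortest path.} Condition on all other vertices. Let $E_k\subseteq\Omega$ be the set of source locations at graph distance at most $k$ from the target. Then $|E_1|\le1/2$. For $k\ge2$, let $U$ be the set of other vertices within $k-2$ steps of the target in the graph without the source. Then $E_{k-1}$ is the $r$-neighborhood of $U$ in $\Omega$, and $E_k$ lies in the $2r$-neighborhood.

Move each point of $E_k$ halfway to its nearest point of $U$. This map sends each Voronoi cell of $U$ in $\Omega$ into itself, scales volume by $2^{-d_0}$, and has image in $E_{k-1}$. Hence $|E_{k-1}|\ge2^{-d_0}|E_k|$. Every finite distance thus has conditional probability at most $1-2^{-d_0}$. Resampling changes the label with probability at least $2^{-d_0}\Pr[\text{source and target are connected}]$.

\emph{Minimum cut.} Bounded expected degree means that a connection ball has volume fraction at most $\lambda/T$, for a constant $\lambda$. Let $F$ be the fraction of $\Omega$ not covered by the balls around the other vertices. For large $T$, $\bE F\ge(1-\lambda/T)^T\ge e^{-2\lambda}$. Moving one vertex changes $F$ by at most $\lambda/T$, so the Efron--Stein inequality gives $\operatorname{Var}F\le\lambda^2/T$. Thus $F\ge e^{-2\lambda}/2$ with probability $1-o(1)$.

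The original source is connected to the target and the new source is isolated with probability at least
\[
\tfrac12e^{-2\lambda}\bigl(\Pr[\text{source and target are connected}]-o(1)\bigr).
\]
On this event one cut value is positive and the other is zero.
\end{proof}

\end{document}
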